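\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\trace}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\V}{\boldsymbol{V}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\Res}{\boldsymbol{R}}
\newcommand{\e}{\boldsymbol{e}}

\title{A short proof of the global Lanczos error formula\\ via Ritz residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the exact error formula of Rinelli,
Simunec, and Vermeiren for the global Lanczos approximation of
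$\trace(\B^Tf(A)\B)$, with $A$ symmetric and $f\in C^2$. The known proofs go
through the polynomial exactness of Gauss quadrature or, for analytic $f$,
through contour integrals. We use neither. Instead, we interpolate $f$ linearly
at two Ritz values and test the result against the two corresponding Ritz
vectors. After summation, the linear part gives the Lanczos approximation and
the remainder gives the error. Gauss exactness follows as a corollary.
\end{abstract}

\noindent\textbf{Key words.} global Lanczos, matrix functions, Ritz residuals,
divided differences

\smallskip
\noindent\textbf{MSC codes.} 65F60, 65D32, 65D05

\section{Introduction}

We study the error made by the global Lanczos method in computing
\[
  \I[f,\B]:=\trace(\B^Tf(A)\B)
\]
for a symmetric matrix $A\in\R^{n\times n}$ and a nonzero block vector
$\B\in\R^{n\times\ell}$. The case $\ell=1$ is that of a quadratic form. The case
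$\B=I_n$ gives $\trace(f(A))$, and so covers log-determinants, entropies, and
other spectral sums.

Bellalij, Reichel, Rodriguez, and Sadok~\cite{BRRS15} identified the
approximation $\psi_m^{GL}[f,\B]$ produced by $m$ steps as a Gauss quadrature
rule, extending the single-vector theory described by Golub and
Meurant~\cite{GM10}. From this, Rinelli, Simunec, and
Vermeiren~\cite[Theorem~2.6]{RSV26} deduced the identity on which their
stochastic error correction is based:
\[
  \I[f,\B]-\psi_m^{GL}[f,\B]=\I[f-h_m,\B]=\|\B\|_F^2\,\I[g_m,\V_{m+1}].
\]
Here $h_m$ is the Hermite interpolant of $f$ at the Ritz values, $g_m$ is a
scaled divided difference of order $2m$, and $\V_{m+1}$ is the next Lanczos
block. This is a matrix form of the classical remainder of Gauss quadrature,
which goes back to Markov; for single vectors, see
Lin~\cite[eq.~(2.11)]{Lin21}.

For analytic $f$, one can instead integrate the errors of shifted linear systems
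along a contour, as Chen, Greenbaum, Musco, and Musco
do in~\cite[Section~6]{CGMM22}. The work closest to ours is that of Benzi,
Rinelli, and Simunec~\cite[Section~4.3]{BRS23}, who evaluate such an integral by
residues after diagonalizing the projected matrix. For the related problem of
computing $f(A)\boldsymbol b$, Eiermann and Ernst~\cite{EE06} wrote the error
with one divided difference of order $m$, and Ili\'c, Turner, and
Simpson~\cite{ITS10} with a weighted sum of first-order ones. Palitta,
Schweitzer, and Simoncini~\cite[Section~4]{PSS23} pass from sums of the second
kind to a single divided difference.

In this paper, we derive the identity above, under its original hypotheses, from
the remainder of \emph{linear} interpolation,
\begin{equation}\label{eq:linear}
  f(z)=f(y)+f[x,y]\,(z-y)+(z-x)\,f[x,y,z]\,(z-y).
\end{equation}
Take $x$ and $y$ to be Ritz values, put $z=A$, and place the corresponding Ritz
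vectors on the two sides. The linear factors then become Ritz residuals, all of
which are multiples of $\V_{m+1}$. The first term yields the approximation, the
second vanishes, and the third yields the error. The two facts about Ritz pairs
that we use, the residual formula and the corner-entry identity behind
Lemma~\ref{lem:weights}, are classical; see
Parlett~\cite[Chapters~7 and~13]{Parlett98}. Both are proved below. Our
contribution is the direct route from them to the theorem.

Section~\ref{sec:error} contains the setting, the proof, and two consequences.
Section~\ref{sec:other} compares the argument with the existing ones.

\subsection{Notation}
We follow the notation of~\cite{RSV26}. Block vectors carry the inner product
$\langle\X,\Y\rangle=\trace(\X^T\Y)$, whose norm is $\|\cdot\|_F$ and for which
$\X\mapsto A\X$ is self-adjoint. The canonical basis of $\R^m$ is
$\e_1,\dots,\e_m$, and $\poly_k$ is the space of polynomials of degree at most
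$k$. We fix an open interval $J\supset[\lambda_{\min},\lambda_{\max}]$, where
$\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of $A$.
Functions of symmetric matrices are defined by diagonalization, so any identity
between functions on $J$ may be evaluated at $A$.

The divided difference $f[x_0,\dots,x_k]$ is the coefficient of $z^k$ in the
polynomial of $\poly_k$ that interpolates $f$ at $x_0,\dots,x_k$, counting
multiplicities~\cite{deBoor05}. For $f\in C^2(J)$ it is defined whenever no node
occurs more than three times. It is symmetric in the nodes, linear in $f$, and
zero for $f\in\poly_{k-1}$. For a possibly empty list of nodes $S$, it obeys the
usual recurrence
\begin{equation}\label{eq:dd}
  f[x,S]-f[y,S]=(x-y)\,f[x,y,S].
\end{equation}
Two applications of~\eqref{eq:dd} give~\eqref{eq:linear} for all $x,y,z\in J$,
distinct or not. We write $f[x,y,A]$ for the function $z\mapsto f[x,y,z]$
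evaluated at $A$.

\section{The error of global Lanczos}\label{sec:error}

\subsection{Global Lanczos and Ritz residuals}
Starting from $\V_0=\boldsymbol 0$, $\beta_1=\|\B\|_F$, and $\V_1=\B/\beta_1$,
the global Lanczos process computes
\begin{equation}\label{eq:lanczos}
  \beta_{k+1}\V_{k+1}=A\V_k-\alpha_k\V_k-\beta_k\V_{k-1},\qquad k=1,\dots,m,
\end{equation}
where $\alpha_k$ makes the right-hand side orthogonal to $\V_k$ and
$\beta_{k+1}$ is its norm. As in~\cite{RSV26}, we assume that there is no
breakdown, i.e., $\beta_2,\dots,\beta_{m+1}>0$. The blocks
$\V_1,\dots,\V_{m+1}$ are orthonormal, by induction on $k$: for $j<k$ we have
$\langle A\V_k,\V_j\rangle=\langle\V_k,A\V_j\rangle=\beta_k\delta_{j,k-1}$, and
hence $\V_{k+1}\perp\V_j$. Let $T_m$ be the symmetric tridiagonal matrix with
diagonal $\alpha_1,\dots,\alpha_m$ and off-diagonal $\beta_2,\dots,\beta_m$. The
global Lanczos approximation is
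\[
  \psi_m^{GL}[f,\B]:=\beta_1^2\,\e_1^Tf(T_m)\e_1
  =\beta_1^2\sum_{j=1}^m u_{1j}^2f(\theta_j),
\]
where $T_m=U\operatorname{diag}(\theta_1,\dots,\theta_m)U^T$ with $U=(u_{kj})$
orthogonal. The \emph{Ritz values} $\theta_j$ are distinct, because an
eigenvector of $T_m$ for a given eigenvalue is determined by its first entry.

The \emph{Ritz vectors} are the blocks $\Y_j:=\sum_{k=1}^m u_{kj}\V_k$. Since
$U$ is orthogonal, $\Y_1,\dots,\Y_m,\V_{m+1}$ are orthonormal and
$\B=\beta_1\sum_j u_{1j}\Y_j$. Multiplying~\eqref{eq:lanczos} by $u_{kj}$ and
summing over $k$ gives the residual formula
\begin{equation}\label{eq:residual}
  (A-\theta_jI)\Y_j=\beta_{m+1}u_{mj}\V_{m+1}.
\end{equation}
In particular,
$\theta_j=\langle\Y_j,A\Y_j\rangle\in[\lambda_{\min},\lambda_{\max}]$.

\subsection{Exact error formula}
Set
\[
  w_j:=\beta_{m+1}u_{1j}u_{mj},\qquad \gamma:=\beta_2\cdots\beta_{m+1}.
\]
Summing a divided difference against the weights $w_j$ replaces one Ritz value
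by all of them.

\begin{lemma}\label{lem:weights}
Let $f\in C^2(J)$, and let $S$ be a list of nodes in $J$ such that no node
occurs more than three times in $(\theta_1,\dots,\theta_m,S)$. Then
\[
  \sum_{j=1}^m w_j\,f[\theta_j,S]=\gamma\,f[\theta_1,\dots,\theta_m,S].
\]
\end{lemma}

\begin{proof}
Let $q\in\poly_{m-1}$ satisfy $q(\theta_j)=f[\theta_j,S]$ for all $j$, so that
the sum equals $\beta_{m+1}\e_m^Tq(T_m)\e_1$. As $T_m$ is tridiagonal,
$\e_m^TT_m^k\e_1$ is $0$ for $k<m-1$ and $\beta_2\cdots\beta_m$ for $k=m-1$. The
sum is therefore $\gamma$ times the coefficient of $z^{m-1}$ in $q$, which is
$q[\theta_1,\dots,\theta_m]$. This equals $f[\theta_1,\dots,\theta_m,S]$, since
\eqref{eq:dd} computes both numbers in the same way from the same $m$ values
$q(\theta_j)=f[\theta_j,S]$.
\end{proof}

We can now prove the error formula.

\begin{theorem}[{\cite[Theorem~2.6]{RSV26}}]\label{thm:main}
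Let $f\in C^2(J)$. Let $h_m\in\poly_{2m-1}$ match the value and the first
derivative of $f$ at $\theta_1,\dots,\theta_m$, and set
\[
  \eta_m:=f-h_m,\qquad
  g_m(z):=(\beta_2\cdots\beta_{m+1})^2
  f[\theta_1,\theta_1,\dots,\theta_m,\theta_m,z].
\]
Then
\begin{equation}\label{eq:main}
  \I[f,\B]-\psi_m^{GL}[f,\B]
  =\trace(\B^T\eta_m(A)\B)
  =\|\B\|_F^2\trace(\V_{m+1}^Tg_m(A)\V_{m+1}).
\end{equation}
\end{theorem}

\begin{proof}
Write $\V=\V_{m+1}$. By~\eqref{eq:linear}, for all $i$ and $j$,
\begin{equation}\label{eq:expansion}
  f(A)=f(\theta_j)I+f[\theta_i,\theta_j](A-\theta_jI)
  +(A-\theta_iI)\,f[\theta_i,\theta_j,A]\,(A-\theta_jI).
\end{equation}
Apply this to $\Y_j$ and take the inner product with $\Y_i$.
By~\eqref{eq:residual} and $\Y_i\perp\V$, the second term drops out, leaving
\[
  \langle\Y_i,f(A)\Y_j\rangle
  =f(\theta_j)\,\delta_{ij}
  +\beta_{m+1}^2u_{mi}u_{mj}\,\langle\V,f[\theta_i,\theta_j,A]\V\rangle.
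\]
Multiplying by $\beta_1^2u_{1i}u_{1j}$ and summing, we obtain
\begin{equation}\label{eq:double}
  \I[f,\B]=\psi_m^{GL}[f,\B]
  +\beta_1^2\Big\langle\V,\sum_{i,j}w_iw_j\,f[\theta_i,\theta_j,A]\,\V\Big\rangle.
\end{equation}
For every $z\in J$, Lemma~\ref{lem:weights}, applied first in $j$ and then in
$i$, gives
\begin{equation}\label{eq:collapse}
  \sum_{i,j}w_iw_j\,f[\theta_i,\theta_j,z]
  =\gamma\sum_i w_i\,f[\theta_i,\theta_1,\dots,\theta_m,z]
  =g_m(z).
\end{equation}
Hence the first and last members of~\eqref{eq:main} are equal.

Now use this equality with $\eta_m$ in place of $f$. The last member does not
change, since divided differences of order $2m$ annihilate $h_m$. The first
becomes $\trace(\B^T\eta_m(A)\B)$, since $\eta_m(T_m)=0$.
\end{proof}

No node occurs more than three times in~\eqref{eq:collapse}, even when $z$ is a
Ritz value. The proof thus includes the case in which a Ritz value is an
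eigenvalue of $A$, with no limiting argument.

\subsection{Consequences}
The exactness of the Gauss rule, which is the starting point in~\cite{RSV26},
now follows from the theorem. The proof also gives the factorization of
$\eta_m(A)$ that is used, with $\B=I_n$, for the stochastic correction
in~\cite[Section~4]{RSV26}.

\begin{corollary}
We have $\psi_m^{GL}[p,\B]=\I[p,\B]$ for all $p\in\poly_{2m-1}$. Moreover, in
the setting of Theorem~\ref{thm:main},
\[
  \B^T\eta_m(A)\B=\|\B\|_F^2\,\V_{m+1}^Tg_m(A)\V_{m+1}.
\]
\end{corollary}

\begin{proof}
For $f=p$ we have $g_m=0$, which gives the first claim. The Hermite conditions
imply $\eta_m(\theta_j)=\eta_m[\theta_i,\theta_j]=0$ for all $i,j$. So for
$\eta_m$ only the last term of~\eqref{eq:expansion} is present, and
\eqref{eq:residual} gives
\[
  \Y_i^T\eta_m(A)\Y_j
  =\beta_{m+1}^2u_{mi}u_{mj}\,\V_{m+1}^T\eta_m[\theta_i,\theta_j,A]\V_{m+1}.
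\]
Multiply by $\beta_1^2u_{1i}u_{1j}$, sum, and use~\eqref{eq:collapse} for
$\eta_m$.
\end{proof}

\begin{remark}\label{rem:subspace}
The step leading to~\eqref{eq:double} needs no Krylov structure. Let
$\mathcal U\subset\R^{n\times\ell}$ be any subspace containing $\B$, and let
$(\theta_j,\Y_j)$ be a complete set of orthonormal eigenpairs of the compression
of $\X\mapsto A\X$ to $\mathcal U$. The residuals $\Res_j=(A-\theta_jI)\Y_j$ are
orthogonal to $\mathcal U$. If $\B=\sum_jc_j\Y_j$, then~\eqref{eq:expansion}
gives in the same way
\[
  \I[f,\B]-\sum_jc_j^2f(\theta_j)
  =\sum_{i,j}c_ic_j\,\langle\Res_i,f[\theta_i,\theta_j,A]\Res_j\rangle.
\]
Sums of second divided differences of this type are familiar from the
perturbation theory of Daleckii and Krein~\cite{DK65}.
\end{remark}

\section{Other proofs}\label{sec:other}

In this section we list what the earlier arguments need beyond the Lanczos
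recurrence and the basic properties of divided differences.

\subsection{Gauss quadrature and moment matching}
Let $\omega(z)=\prod_j(z-\theta_j)$. The proof in~\cite{RSV26} is brief because
it combines three quoted results:
\begin{enumerate}
  \item[(i)] the exactness of $\psi_m^{GL}$ on $\poly_{2m-1}$;
  \item[(ii)] the Lanczos polynomial identity
  $\omega(A)\B=\beta_1\cdots\beta_{m+1}\V_{m+1}$;
  \item[(iii)] the Hermite remainder formula
  $\eta_m(z)=\omega(z)^2f[\theta_1,\theta_1,\dots,\theta_m,\theta_m,z]$.
\end{enumerate}
Most of the work lies in (i) and (ii). They are usually obtained by introducing
a spectral measure and its orthogonal polynomials, and then identifying the
Gauss nodes and weights with spectral data of $T_m$; see
Chen~\cite[Section~3]{Chen24}. The shortest alternative we know is algebraic. It
compares $A^k\B$ with $T_m^k\e_1$ by induction on $k\le m$, as
in~\cite[Lemma~2.2]{Lin21}. It then obtains (i) by splitting each monomial
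between the two sides of the inner product, and (ii) from the Cayley--Hamilton
theorem.

The proof of Theorem~\ref{thm:main} neither uses nor reproves any of (i)--(iii),
and it does not need that induction. The matrix $A$ enters through the one-step
relation~\eqref{eq:residual}, and the only interpolation remainder is the
linear one. The only consideration of matrix powers that remains is the
corner entry of $T_m^k$ in Lemma~\ref{lem:weights}.

\subsection{Contour integrals}
The resolvent approach~\cite{BRS23,CGMM22} needs the residuals of a family of
shifted systems and the Cauchy integral formula. To reach a closed form, it
also needs a residue computation at the double poles $\theta_j$. For a
polynomial Krylov subspace, the function obtained in~\cite[Section~4.3]{BRS23}
is the double sum in~\eqref{eq:double}, written in expanded form. That
derivation requires $f$ to be analytic, so a further argument is needed for
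$f\in C^2$. The single identity~\eqref{eq:expansion} replaces all of these
steps.

\section*{Conclusions}
We proved the exact error formula for global Lanczos, for every block size and
every $f\in C^2$, by testing the remainder of linear interpolation against pairs
of Ritz vectors. The argument shows where each feature of the formula comes
from. Galerkin orthogonality makes the error quadratic in the Ritz residuals.
Their collinearity makes it a quadratic form in $\V_{m+1}$. Finally, the
tridiagonal structure of $T_m$ merges the second divided differences into one of
order $2m$.

\end{document}
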